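# Sparse and skewed: the resolution limit of dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding learns a dictionary by minimizing an $\ell^1$-penalized least-squares cost. Noise keeps the penalty factor $\lambda$ away from zero, and the known guarantees then leave an error proportional to $\lambda$, however many signals are observed. We ask whether this error is real, and how small the choice of $\lambda$ can make it. We compute the leading displacement of every learned atom: it is an explicit multiple of the gradient of the frame potential. The multiplier is not monotone in $\lambda$. Atoms repel each other for small penalties and attract each other for large ones, and the two effects cancel at one value, comparable to the coefficients themselves. For $k$-sparse signals in a random dictionary of $p\asymp m$ atoms in $\mathbb R^m$, this value lowers the error per atom from order $k/m$ to order $(k/m)^2$. For bounded coefficients we show that the second rate is optimal throughout the support recovery range, and we find its exact constant. The expansion also covers Gaussian coefficients in Gaussian noise, up to sparsity of order $m/\log p$.

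## I. Introduction

The standard way to fit a dictionary to data is to minimize the average value of a Lasso problem over dictionaries with unit-norm atoms [2], [3]. When the atoms are to be interpreted, one needs to know how far this procedure moves them from those that generated the signals.

**The resolution floor.** Gribonval, Jenatton and Bach [1] proved that the expected cost has a local minimum within a distance $O(\lambda)$ of the reference dictionary $D^o$. For a random dictionary with $p\asymp m$, their bound is $O(\lambda k/m)$ per atom in root mean square. Since they need $\lambda$ to exceed the noise level, the guarantee has a floor, which disappears for orthonormal dictionaries. Their analysis does not decide whether the floor belongs to the estimator or to the proof. It also suggests taking $\lambda$ as small as the noise permits.

We show that the floor is real for the penalties allowed in [1], and that a *larger* penalty breaks it. The starting point is the closed-form expected cost of [1, Proposition 1], which has one term linear in $\lambda$ and one quadratic. Bounding them separately gives the factor $\bar\lambda(1+2\bar\lambda)$ of [1, Proposition 2], where $\bar\lambda=\lambda/\mathbb E|\alpha|$. In fact the two terms compete, and the true factor is $\bar\lambda(1-2\bar\lambda)$.

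**Contributions and related work.** Exact local identifiability is known for the noiseless, equality-constrained criterion [4]–[6]. For the K-SVD criterion, Schnass [7] showed that tight frames play a special role, as they do here.

Later work reduces the systematic error by changing the method. Arora, Ge, Ma and Moitra [8] modify a thresholding decoder, and Rambhatla, Li and Haupt [9] use iterative hard thresholding. Both obtain vanishing or negligible bias when the nonzero coefficients are bounded away from zero. Tolooshams and Ba [10] give upper bounds on the bias caused by the Lasso, and reduce it by changing the loss or letting the threshold decay. Choi et al. [11] refit the selected coefficients.

Our subject is the unmodified cost. To our knowledge, its leading bias, the change of sign and the optimal resolution have not been determined before.

| Result | Coefficients | Penalty | Error per atom |
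|---|---|---|---|
| [1] | bounded | $\bar\lambda\le1/4$ | $O(\lambda k/m)$, root mean square |
| Theorem 1 | bounded or Gaussian | fixed $\lambda\ne\lambda_\star$ | $\asymp k/m$, explicit direction |
| Theorem 1 | bounded or Gaussian | $\lambda_\star$ | $O(k^2/m^2)$ |
| Theorem 2 | bounded | best admissible | $\asymp k^2/m^2$, exact constant |

*Table I. Local minima of the expected cost for a random dictionary with $p\asymp m$ and $k/m\to0$, under the hypotheses of each result.*

**Main contributions.**

1. We locate every atom of every nearby local minimum, up to a second-order error (Theorem 1).
2. We find the penalty $\lambda_\star$ that cancels the leading bias. It does not depend on the dictionary.
3. We obtain these results for Gaussian coefficients too, where supports are not recovered and the cost has no closed form. The tool is a dimension-free decoupling estimate for Lasso active sets (Lemma 3).
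4. In the model of [1], we find the exact best resolution for random dictionaries (Theorem 2). Under small penalties, we show that no non-orthonormal basis is recovered exactly (Proposition 1).

## II. Problem statement

**Notations.** The Euclidean and spectral norms are both written $\|\cdot\|$. The largest norm of a column of $A$ is $\|A\|_{\rm c}$, and
$$\|A\|_{\rm s}=\sqrt{k/p}\,\|A\|,\qquad N(A)=\max(\|A\|_{\rm c},\|A\|_{\rm s}).$$
Controlling a column norm and a spectral norm together follows [8]. The matrix $\mathrm{off}A$ is $A$ with its diagonal set to zero, and $A_J$ consists of the columns indexed by $J$. The set of $m\times p$ matrices $D$ with unit columns $d_j$ is $\mathcal D$. The map $\mathcal P_D$ projects the $j$-th column of a matrix onto $d_j^\perp$, for each $j$. We assume $k\ge2$ and put
$$\tau_n=\prod_{i=1}^n\frac{k-i}{p-i}\le(k/p)^n .$$

### A. Sparse coding and signal models

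We study local minima over $\mathcal D$ of
$$F(D)=\mathbb Ef_x(D),\qquad f_x(D)=\min_{a\in\mathbb R^p}\tfrac12\|x-Da\|^2+\lambda\|a\|_1 .$$
The signal is $x=D^o_J\alpha+\varepsilon$, where $D^o\in\mathcal D$, the support $J$ is uniform among sets of size $k$, and $\alpha\in\mathbb R^J$. The first model is that of [1], scaled to have unit coefficient variance.

**Assumption B (Bounded model).** Let $s=\mathrm{sign}(\alpha)$. Conditionally on $J$,
$$\mathbb E\alpha\alpha^\top=\mathbb Ess^\top=I,\quad \mathbb E\alpha s^\top=\kappa I,\quad \mathbb E\varepsilon\alpha^\top=\mathbb E\varepsilon s^\top=0,\quad \mathbb E\varepsilon\varepsilon^\top=\sigma^2I .$$
Almost surely, $\min_j|\alpha_j|\ge\underline\alpha$, $\|\alpha\|\le M_\alpha$ and $\|\varepsilon\|\le M_\varepsilon$.

Here $\kappa$ is the mean amplitude. Note that $\underline\alpha\le\kappa\le1$ and $M_\alpha\ge\sqrt k$.

**Assumption G (Gaussian model).** Conditionally on $J$, the vectors $\alpha\sim\mathsf N(0,I)$ and $\varepsilon\sim\mathsf N(0,\sigma^2I)$ are independent.

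### B. The dictionary

**Assumption D.** We have $m\le p$ and $\|D^o\|_{\rm s}\le\delta$. With probability at least $1-p^{-12}$ over $J$,
$$\|(D^o_T)^\top D^o_T-I\|\le\delta\quad\text{for all sets }T=J\cup\{l\}.\tag{1}$$

Condition (1) follows from a restricted isometry property of order $k+1$. We work in the neighborhood
$$\mathcal N=\{D\in\mathcal D:\ N(D-D^o)\le\rho\},\qquad \rho=\delta/\sqrt{\log p}.$$

**Example (Spherical ensemble).** Let the atoms be independent and uniform on the sphere, with $\log p\le k$ and $k/m$ small. Assumption D then holds with probability tending to one for $\delta=C_0\sqrt{k/m}$, where $C_0$ is absolute. Indeed, the Gaussian singular value bounds [15, Corollary 5.35] give $\|D^o\|\le C_0\sqrt{p/m}$ with high probability. They also give the inequality in (1) for each fixed $T$, except with probability $p^{-15}$. A union bound over $l$ and Markov's inequality control the fraction of exceptional supports.

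## III. Main results

### A. The bias of the learned atoms

The direction of the bias is $B(D^o)$, where
$$B(D)=\tau_1\,\mathcal P_D(DD^\top D).$$
Up to the factor $\tau_1$, this is the gradient on $\mathcal D$ of the frame potential $\frac14\|D^\top D\|_F^2$. The multiplier $\beta$ and an auxiliary constant $\nu$ depend only on $\lambda$ and the signal model.

- **Bounded model:**
$$\nu=1-\kappa\lambda,\qquad \beta(\lambda)=\frac{\lambda(\kappa-2\lambda)}{1-\kappa\lambda}.$$
- **Gaussian model:** with $v=1+\sigma^2$ and $\zeta\sim\mathsf N(0,v)$,
$$\nu=\mathbb P(|\zeta|>\lambda),\qquad q=\mathbb E(|\zeta|-\lambda)_+^2,\qquad \beta(\lambda)=(3+2\sigma^2)\nu-2q-1 .$$

**Theorem 1 (Location of the local minima).** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Suppose that Assumption D holds with $\delta\sqrt{\log p}\le c$, together with one of these conditions.*

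- ***Bounded model:*** *$M_\alpha\delta\le c$ and $M_\varepsilon+\eta\le\lambda\le\underline\alpha-M_\varepsilon-\eta$.*
- ***Gaussian model:*** *$\sigma\sqrt{\log p}\le c$ and $\eta\le\lambda\le1/\eta$.*

*Then $F$ has a local minimum in the interior of $\mathcal N$. Every local minimum $\hat D$ of $F$ that belongs to $\mathcal N$ satisfies*
$$\big\|\hat D-D^o+\beta(\lambda)B(D^o)\big\|_{\rm c}\le C\delta^4 .\tag{2}$$

For the spherical ensemble with $p\asymp m$, the columns of $B(D^o)$ have norm of order $k/m$ (Section IV-E), while $\delta^4\asymp(k/m)^2$. The Gaussian case allows $k$ up to a constant multiple of $m/\log p$.

In both models $\beta$ changes sign exactly once, from positive to negative, at a value $\lambda_\star$. In the bounded model,
$$\lambda_\star=\kappa/2 .$$
This value lies in the admissible range if the dynamic range and the noise are moderate. For coefficients $\pm1$, any fixed $M_\varepsilon<1/2$ is allowed.

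In the Gaussian model, $\beta(0)=0$ and $\beta(\infty)=-1$. With $u=\lambda/\sqrt v$ and $\varphi$ the standard normal density, differentiation gives
$$\beta'(\lambda)=\frac{2\varphi(u)}{\sqrt v}\Big[1+2\sigma^2-4v\int_0^\infty e^{-t-t^2/(2u^2)}\,dt\Big].$$
The bracket decreases strictly from a positive to a negative value, so $\beta$ has a unique positive zero. For $\sigma=0$, it is $\lambda_\star\approx0.52$.

Thus, to leading order, the learned dictionary moves down the frame potential when $\lambda<\lambda_\star$, and up when $\lambda>\lambda_\star$.

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $\lambda=\lambda_\star$, or if $D^o$ is a tight frame, then $\|\hat D-D^o\|_{\rm c}\le C\delta^4$.*
2. *For any admissible $\lambda$, the corrected matrix $\hat D+\beta B(\hat D)$ is within $O(\delta^4)$ of $D^o$ in $\|\cdot\|_{\rm c}$.*
3. *Almost surely, once the number of independent training signals is large enough, every minimizer over $\mathcal N$ of the empirical cost is a local minimum over $\mathcal D$ and satisfies (2) with constant $2C$.*

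### B. The best achievable resolution

**Theorem 2 (Resolution limit).** *Consider the bounded model with $\kappa,\underline\alpha,M_\varepsilon$ fixed, and a fixed compact interval $\mathcal I\subset(M_\varepsilon,\underline\alpha-M_\varepsilon)$. Draw $D^o$ from the spherical ensemble, take $\delta=C_0\sqrt{k/m}$, and let $p\ge m\to\infty$ with*
$$p/m\to\gamma\in[1,\infty),\qquad k/\log p\to\infty,\qquad M_\alpha^2k/m\to0 .$$
*For $\lambda\in\mathcal I$, let $\hat D(\lambda)$ be any local minimum of $F$ in $\mathcal N$. The following equivalences hold in probability, uniformly in $j$.*

1. *For fixed $\lambda\ne\kappa/2$,*
$$\|\hat d_j(\lambda)-d^o_j\|\sim|\beta(\lambda)|\,\frac{k}{\sqrt{mp}} .$$
2. *If $\kappa/2$ is interior to $\mathcal I$, then*
$$\inf_{\lambda\in\mathcal I}\|\hat d_j(\lambda)-d^o_j\|\sim\frac{\kappa^2}{4-2\kappa^2}\cdot\frac{k^2}{mp}.$$
*The choice $\lambda=\frac\kappa2\cdot\frac m{m+k}$ attains this equivalent for all atoms at once.*

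For independent random signs and $\log p\ll k\ll\sqrt m$, the limit is $k^2/(2mp)$. The lower bound applies even to a penalty chosen with knowledge of $D^o$.

Orthonormal dictionaries are exact local minima in low noise [1]. Here is a converse.

**Proposition 1.** *Consider the bounded model with $2M_\varepsilon<\lambda\le\underline\alpha/4$. Suppose that $D^o$ has linearly independent columns and that $\|(D^o_J)^\top d^o_l\|_1\le1/4$ whenever $|J|\le k$ and $l\notin J$. If $D^o$ is a local minimum of $F$, then its columns are orthonormal.*

## IV. Main steps of the analysis

In Sections IV-B to IV-E and the appendices, the hypotheses of Theorem 1 are in force. Constants depend only on $\eta$, and $c$ is small enough. For a matrix, $O(\cdot)$ refers to the spectral norm. Since $\delta^2\ge k/p$, the number $p$ is large, $\rho\le\delta$, and $p^{-3}\le\delta^6$.

### A. A descent direction

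Let $\hat\alpha$ be the Lasso solution of least Euclidean norm, and let $r=x-D\hat\alpha$. Comparison with $a=0$ gives
$$\|r\|\le\|x\|,\qquad\|\hat\alpha\|\le\|x\|^2/(2\lambda).\tag{3}$$
Define
$$\Gamma(D)=\tfrac pk\,\mathcal P_D\,\mathbb E[r\hat\alpha^\top].$$
Normalizing the columns of $D+t\Gamma$ gives a dictionary $D_t=D+t\Gamma+O(t^2)$. Using $\hat\alpha$ as a trial code for $D_t$, we get, for fixed $D$ and $t\downarrow0$,
$$F(D_t)\le F(D)-t\tfrac kp\|\Gamma(D)\|_F^2+o(t).\tag{4}$$
Hence $\Gamma$ vanishes at every local minimum. Differentiability of $F$ is not needed.

### B. Reduction to a single support

Fix $D\in\mathcal N$. Write $\Delta=D-D^o$, $e_{\rm c}=\|\Delta\|_{\rm c}$ and $e_{\rm s}=\|\Delta\|_{\rm s}$. Call $J$ *good* if (1) holds and $\|\Delta_J\|\le4\delta$. Put
$$G=D_J^\top D_J=I+H,\qquad K=(D^o_J)^\top D_J,\qquad L=\mathrm{off}K .$$
For good $J$ and $l\notin J$,
$$\|H\|,\ \|L\|,\ \|D_J^\top d_l\|,\ \|(D_J^o)^\top d_l\|=O(\delta),\qquad K=I+L+O(\delta^2).\tag{5}$$
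The last remainder is diagonal, with entries $-\|d_j-d_j^o\|^2/2$.

For a family of $J\times J$ matrices $M$, padded with zeros to size $p\times p$, write
$$\langle M\rangle=\tfrac pk\,\mathbb E_J[\mathbf 1_{J\text{ good}}\,M].$$

**Proposition 2.** *A support is good with probability at least $1-2p^{-12}$, and*
$$\Gamma(D)=\mathcal P_D\big(D\langle\mathrm{off}Z\rangle-\Delta\langle X\rangle\big)+O(p^{-3}).\tag{6}$$
*In the bounded model,*
$$X=(K-\kappa\lambda I)G^{-1},\qquad Z=X-G^{-1}\big(K^\top K-\kappa\lambda(K+K^\top)+\lambda^2I\big)G^{-1}.\tag{7}$$
*In the Gaussian model, let $\Sigma=K^\top K+\sigma^2G$. Let $y,y'$ be jointly Gaussian and centered, each with covariance $\Sigma$, and with cross-covariance $t\Sigma$. Let $R,R'$ be the Jacobians at $y,y'$ of*
$$a(y)=\arg\min_a\ \tfrac12a^\top Ga-a^\top y+\lambda\|a\|_1 .$$
*Then*
$$X=K\,\mathbb ER,\qquad Z=\int_0^1\mathbb E\big[(K+\sigma^2I)R-R\Sigma R'\big]\,dt .\tag{8}$$

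The proof is in Appendix A. The next statement gives the two models a common form.

**Proposition 3.** *For good $J$, we have $X_{jj}=\nu+O(\delta^2)$, $\mathrm{off}X=O(\delta)$, and*
$$\mathrm{off}Z=\Lambda_1(H,L,L^\top)+\mathrm{off}\Lambda_2(H,L,L^\top)+E,\qquad\|E\|_{\rm c}\le C\delta^3,\quad\|E\|\le C\delta^2 .$$
*Here $\Lambda_n$ is a homogeneous noncommutative polynomial of degree $n$, with bounded coefficients that do not depend on $D$ or $J$. The coefficients of $\Lambda_1$ sum to $-\nu\beta$.*

*Proof in the bounded model.* Insert (5) and $G^{-1}=I-H+H^2+O(\delta^3)$ into (7). A term containing the diagonal remainder of $K$ is either diagonal or $O(\delta^3)$. This gives the expansions. To find the sum of the coefficients, set $K=G$. Then
$$Z=\kappa\lambda G^{-1}-\lambda^2G^{-2}=\sum_{n\ge0}b_nH^n,\qquad b_n=(-1)^n\lambda\big(\kappa-(n+1)\lambda\big),\tag{9}$$
and $b_1=-\nu\beta$. ∎

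The Gaussian case is proved in Appendix B.

### C. Averaging over supports

**Lemma 1.** *If the matrices $M$ have zero diagonal, then, with maxima taken over good supports,*
$$\|\langle M\rangle\|\le\max\|M\|,\qquad\|\langle M\rangle\|_{\rm c}\le\sqrt{k/p}\,\max\|M\|_{\rm c}.$$

*Proof.* For unit vectors $u,w$, Cauchy–Schwarz gives $\mathbb E\|u_J\|\|w_J\|\le k/p$, which proves the first bound. The inner product of $u$ with column $j$ of $\langle M\rangle$ is at most $\max\|M\|_{\rm c}\cdot\mathbb E[\|u_{J\setminus\{j\}}\|\mid j\in J]$. The last factor is at most $\sqrt{\tau_1}$. ∎

**Proposition 4.** *For $D\in\mathcal N$, we have $\Gamma(D)=-\nu(\Delta+\beta B(D^o))+\mathcal E$, where*
$$\|\mathcal E\|_{\rm c}\le C(\delta^4+\delta e_{\rm s}+\delta^2e_{\rm c}+e_{\rm c}^2),\qquad\|\mathcal E\|_{\rm s}\le C(\delta^3+\delta e_{\rm s}).$$
*Moreover, $\|B(D^o)\|_{\rm c}\le\delta^2$ and $\|B(D^o)\|_{\rm s}\le C\delta^3$.*

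*Proof.* We have $\|D\|_{\rm s}\le2\delta$. For any $V$,
$$\|\mathcal P_DV\|_{\rm c}\le\|V\|_{\rm c},\quad\|\mathcal P_DV\|_{\rm s}\le\|V\|_{\rm s}+2\delta\|V\|_{\rm c},\quad\|(\mathcal P_D-\mathcal P_{D^o})V\|_{\rm c}\le2e_{\rm c}\|V\|_{\rm c}.\tag{10}$$
The matrices $H,L$ are principal submatrices of $\mathbf H=\mathrm{off}(D^\top D)$ and $\mathbf L=\mathrm{off}((D^o)^\top D)$. An off-diagonal entry of a monomial of degree $n\in\{1,2\}$ is a sum of products, each involving exactly $n+1$ distinct indices. Therefore
$$D\langle\mathrm{off}\Lambda_n\rangle=\tau_nD\,\mathrm{off}\Lambda_n(\mathbf H,\mathbf L,\mathbf L^\top)+O(p^{-3}).$$
The error accounts for the bad supports, since all Gram entries are at most one in absolute value. Also, $\mathcal P_D$ annihilates $DM$ for diagonal $M$. We now treat the terms of (6) in turn.

*The remainder.* By Lemma 1, $\|D\langle E\rangle\|_{\rm c}\le C\delta^4$ and $\|D\langle E\rangle\|_{\rm s}\le C\delta^3$.

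*Quadratic terms.* Each $\mathbf A\in\{\mathbf H,\mathbf L,\mathbf L^\top\}$ satisfies $\frac kp\|\mathbf A\|\le C\delta^2$ and $\sqrt{k/p}\,\|\mathbf A\|_{\rm c}\le C\delta$. So $N(\tau_2D\mathbf A_1\mathbf A_2)\le C\delta^4$.

*Linear terms.* Under $\mathcal P_D$, we may replace $D\mathbf H$, $D\mathbf L$, $D\mathbf L^\top$ by $DD^\top D$, $D(D^o)^\top D$, $DD^\top D^o$. For either norm $\bullet\in\{\mathrm c,\mathrm s\}$,
$$\tau_1\|V_1V_2^\top V_3\|_\bullet\le\|V_1\|_{\rm s}\|V_2\|_{\rm s}\|V_3\|_\bullet .$$
With (10), this proves the bounds on $B(D^o)$. It also shows that each of the three matrices, projected and multiplied by $\tau_1$, has $\|\cdot\|_{\rm s}\le C\delta^3$. Replacing $D$ by $D^o$ one occurrence at a time shows that each differs from $B(D^o)$ by at most $C(\delta e_{\rm s}+\delta^2e_{\rm c})$ in $\|\cdot\|_{\rm c}$. In particular,
$$\|B(D)-B(D^o)\|_{\rm c}\le C(\delta e_{\rm s}+\delta^2e_{\rm c}).\tag{11}$$
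The linear terms thus contribute $-\nu\beta B(D^o)$, with an admissible error.

*The restoring term.* We have $\langle I\rangle=I+O(p^{-11})$. Proposition 3 and Lemma 1 give
$$\|\Delta\langle X\rangle-\nu\Delta\|_{\rm c}\le C(\delta^2e_{\rm c}+\delta e_{\rm s}),\qquad\|\Delta\langle X\rangle-\nu\Delta\|_{\rm s}\le C\delta e_{\rm s}.$$
Finally, $\Delta-\mathcal P_D\Delta=D\,\mathrm{Diag}(\|d_j-d_j^o\|^2/2)$. Its two norms are at most $e_{\rm c}^2$ and $\delta^3$. Summing the errors and using (10) completes the proof. ∎

### D. Proof of Theorem 1 and Corollary 1

By Proposition 4, throughout $\mathcal N$,
$$N\big(\Delta+\Gamma(D)/\nu\big)\le C\delta^2\le\rho/2 .\tag{12}$$
The continuous function $F$ attains its minimum on the compact set $\mathcal N$, say at $D$. For the curve of Section IV-A and small $t>0$,
$$N(D_t-D^o)\le(1-\nu t)\rho+\nu t\rho/2+o(t)<\rho .$$
So (4) forces $\Gamma(D)=0$. Then (12) gives $N(\Delta)\le\rho/2$, and $D$ is an interior local minimum.

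At any local minimum in $\mathcal N$ we have $\Gamma=0$, that is, $\Delta+\beta B(D^o)=\mathcal E/\nu$. The bound on $\|\mathcal E\|_{\rm s}$ gives $e_{\rm s}\le C\delta^3$, and (12) gives $e_{\rm c}\le C\delta^2$. Inserting both into the bound on $\|\mathcal E\|_{\rm c}$ proves (2).

Item 1 of the corollary follows because $B$ vanishes on tight frames. Item 2 follows from (2) and (11). For item 3, $f_x$ is continuous and $0\le f_x\le\|x\|^2/2$, so the empirical cost converges to $F$ uniformly on $\mathcal N$, almost surely. Its minimizers therefore approach the set of minimizers of $F$ on $\mathcal N$. All of the latter satisfy (2) and $N(\Delta)\le\rho/2$. ∎

### E. Proof of Theorem 2

Theorem 1 applies, with probability tending to one, to all $\lambda\in\mathcal I$. All estimates below are uniform in $\lambda$ and $j$. Note that $\tau_n\sim(k/p)^n$, $\delta^5=o(\tau_2)$ and $\delta\sqrt k\to0$.

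**Step 1: reduction to $\Gamma(D^o)$.** Take $D=\hat D(\lambda)$. A support that is good for $D$ is good for $D^o$. By (17) below, (6) holds for both dictionaries with the averages restricted to these supports.

Both $e_{\rm s}$ and $\|\Delta_J\|$ are at most $\sqrt k\,e_{\rm c}$. The expression (7) is Lipschitz in $(G,K)$ near $(I,I)$, so the matrices $Z$ of the two dictionaries differ by $O(\sqrt k\,e_{\rm c})$. Subtract the two instances of (6). Lemma 1, (10) and the estimate of the restoring term give
$$\|\nu\Delta-\Gamma(D^o)\|_{\rm c}\le C\delta\sqrt k\,e_{\rm c}+Cp^{-3}=o(e_{\rm c})+o(\tau_2).\tag{13}$$

**Step 2: expansion to third order.** From now on $D=D^o$. By Lemma 1, the terms of (9) with $n\ge4$ contribute $O(\delta^5)$ to each column of $\Gamma$. In the terms with $n\le3$, the bad supports can be reinstated at a cost $O(p^{-3})$.

Let $n_i=\sum_l\mathbf H_{il}^2$. For $i\ne j$, a path $i,a,b,j$ whose consecutive indices differ has a repeated index only if $a=j$ or $b=i$. Sorting paths by their number of distinct indices gives
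$$\tfrac pk\mathbb E_J(H^3)_{ij}=\tau_3(\mathbf H^3)_{ij}+(\tau_2-\tau_3)\mathbf H_{ij}(n_i+n_j-2\mathbf H_{ij}^2)+(\tau_1-\tau_3)\mathbf H_{ij}^3 .\tag{14}$$

Put $S=DD^\top$ and $S_j=S-d_jd_j^\top$. With probability tending to one, $\|S\|=O(1)$ and $\max\mathbf H_{ij}^2=O(\log p/m)=o(k/p)$. The vector $d_j$ is independent of $S_j$. Concentration on the sphere and a union bound therefore give $d_j^\top S_j^nd_j=\frac1m\mathrm{Tr}\,S^n+o(1)$ for $n\le4$. By the Marchenko–Pastur law [16], these four quantities converge to
$$\gamma,\qquad\gamma+\gamma^2,\qquad\gamma+3\gamma^2+\gamma^3,\qquad\gamma+6\gamma^2+6\gamma^3+\gamma^4 .\tag{15}$$
In particular, $n_j\to\gamma$. Hence the off-diagonal matrix (14) equals $2\gamma\tau_2\mathbf H$, up to $o(\tau_2)$ in $\|\cdot\|_{\rm c}$.

Let $Q_j=I-d_jd_j^\top$. Since $D\mathbf H^n=(S-I)^nD$, column $j$ of $\Gamma(D^o)$ is
$$\Gamma_j=(b_1\tau_1+2\gamma b_3\tau_2)\,Q_j(S-I)d_j+b_2\tau_2\,Q_j(S-I)^2d_j+o(\tau_2).$$

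**Step 3: two orthogonal directions.** Define
$$u_j=Q_jS_jd_j,\qquad z_j=Q_jS_j^2d_j-(2\gamma+1)u_j .$$
Then $Q_j(S-I)d_j=u_j$ and $Q_j(S-I)^2d_j=z_j+2\gamma u_j$. From (15),
$$\|u_j\|^2\to\gamma,\qquad u_j^\top z_j\to0,\qquad\|z_j\|^2\to\gamma^2 .$$
Using $b_2+b_3=\lambda^2$, we obtain
$$\Gamma_j=A(\lambda)u_j+b_2\tau_2z_j+o(\tau_2),\qquad A(\lambda)=\lambda(2\lambda-\kappa)\tau_1+2\gamma\lambda^2\tau_2 .$$
On $\mathcal I$, the coefficient $b_2$ can vanish only at $\kappa/3$, near which $|A|\gtrsim\tau_1$. So $|A|+|b_2|\tau_2\gtrsim\tau_2$ throughout $\mathcal I$. With (13), this yields
$$\|\hat d_j(\lambda)-d_j^o\|=\frac{1+o(1)}{1-\kappa\lambda}\sqrt{\gamma A(\lambda)^2+\gamma^2b_2^2\tau_2^2}\,.\tag{16}$$

For fixed $\lambda\ne\kappa/2$ the first term dominates, which proves item 1. The right side of (16) is $O(\tau_2)$ only if $\lambda\to\kappa/2$. In that case it is at least
$$(1+o(1))\,\frac{\kappa^2/4}{1-\kappa^2/2}\,\gamma\tau_2\sim\frac{\kappa^2}{4-2\kappa^2}\cdot\frac{k^2}{mp}.$$
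At $\lambda=\kappa m/(2(m+k))$ we have $A=o(\tau_2)$, because $\gamma\tau_2/\tau_1\sim k/m$. This proves item 2. ∎

### F. Proof of Proposition 1

We use the sign recovery lemma from the proof of [1, Proposition 3]. It states that the Lasso solution at $D^o$ is $G^{-1}(D_J^\top x-\lambda s)$, supported on $J$, if $\underline\alpha\ge2\lambda$ and $\|\varepsilon\|<\lambda(1-2\mu)$, where $\mu<1/2$ bounds the cumulative coherence. It applies here with $\mu=1/4$.

The moment computation behind (7) then gives, exactly,
$$\Gamma(D^o)=\mathcal P_{D^o}(D^oM),\qquad M=\tfrac pk\mathbb E_J\,\psi(G),\qquad\psi(t)=\kappa\lambda/t-\lambda^2/t^2 .$$
If $\Gamma(D^o)=0$, linear independence makes $M$ diagonal. Let $t_i$ be the eigenvalues of $G$. As $\mathrm{Tr}H=0$,
$$0=\tfrac kp\,\mathrm{Tr}(M\mathbf H)=\mathbb E_J\sum_i\big(\psi(t_i)-\psi(1)\big)(t_i-1).$$
Gershgorin's theorem gives $t_i\ge3/4$. The function $\psi$ is strictly decreasing beyond $2\lambda/\kappa\le1/2$. Thus $G=I$ for every $J$, and $D^o$ is orthonormal because $k\ge2$. ∎

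## V. Conclusion and discussion

The penalty that best estimates the dictionary is one that estimates the codes poorly. For coefficients $\pm1$, it shrinks them by half. When $\sigma=0$, the equation for $\lambda_\star$ takes the same form in both models:
$$\mathbb E\min(\alpha_j^2,\lambda^2)=\lambda\,\mathbb E(|\alpha_j|-\lambda)_+ .$$
We expect this balance between squared residual and penalty to govern other symmetric distributions as well, but have not proved it.

Our results are local, and we give no quantitative sample complexity. The second-order lower bound is proved only for the bounded model, with penalties in the support recovery range. Stronger noise, which makes the Lasso select many atoms outside the true support, would need a new argument.

## Appendix A. Proof of Proposition 2

**Good supports.** We use the matrix Chernoff bound for sampling without replacement [12, Theorem 2.2]. Consider a sum of $k$ positive semidefinite $m\times m$ matrices sampled in this way. If each summand and the mean of the sum have norm at most $b$, then the norm of the sum exceeds $tb$ with probability at most $m(e/t)^t$, for $t\ge e$. Apply this to $\Delta_J\Delta_J^\top$, with $b=\rho^2$ and $t=16\log p$. It gives $\mathbb P(\|\Delta_J\|>4\delta)\le p^{-12}$.

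**No false atoms.** We follow the primal-dual witness method [14]. Fix a good $J$. Let $y=D_J^\top x=K^\top\alpha+D_J^\top\varepsilon$, and let $a=a(y)$ be the Lasso solution restricted to $J$. Padded with zeros, it is the unique solution of the full problem if
$$|d_l^\top(x-D_Ja)|<\lambda\quad\text{for all }l\notin J .$$

In the bounded model, write $x=D_J\alpha+n$, so that $\|n\|\le M_\varepsilon+4\delta M_\alpha$. The candidate $\tilde a=G^{-1}(y-\lambda s)$ satisfies
$$\|\tilde a-(\alpha-\lambda s)\|\le(1+C\delta)\|n\|+C\delta\sqrt k\le M_\varepsilon+C\delta M_\alpha<\underline\alpha-\lambda .$$
It therefore has sign $s$, so $a=\tilde a$. The residual is the sum of an orthogonal projection of $n$ and of $\lambda D_JG^{-1}s$. By (5), its correlation with $d_l$ is at most $M_\varepsilon+C\delta M_\alpha<\lambda$.

In the Gaussian model, let $\mathrm{st}_\lambda$ denote coordinatewise soft thresholding. Since $\|H\|\le1/2$, the map $w\mapsto w+H\,\mathrm{st}_\lambda(w)$ is an odd, piecewise affine bijection with a 2-Lipschitz inverse. The optimality conditions read
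$$y=w+H\,\mathrm{st}_\lambda(w),\qquad a=\mathrm{st}_\lambda(w).$$
So $a(y)$ is odd and 2-Lipschitz. Write $\varepsilon=\sigma g$ with $g$ standard Gaussian. By (5), $d_l^\top(x-D_Ja)$ is an odd, $C(\delta+\sigma)$-Lipschitz function of $(\alpha,g)$. By Gaussian concentration, its absolute value reaches $\lambda$ with probability at most $p^{-13}$. We take a union bound over $l$.

**Exceptional events.** In both models, $\mathbb E[\|x\|^6\mid J]\le Cp^3$ for every $J$. In the bounded model this follows from $\|x\|\le\sqrt{p/k}\,\delta M_\alpha+1$. By (3) and Cauchy–Schwarz, an event $\Omega$ of probability $O(p^{-12})$ satisfies
$$\tfrac pk\,\mathbb E\big[\mathbf 1_\Omega\|r\hat\alpha^\top\|\big]\le Cp^{-3}.\tag{17}$$
The same bound holds for the restricted solution. It remains to check that, for good $J$,
$$\mathbb E[(x-D_Ja)a^\top\mid J]=D_JZ-\Delta_JX .$$

**Moments.** In the bounded model, $a=G^{-1}(y-\lambda s)$ gives
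$$\mathbb E\alpha a^\top=X,\qquad\mathbb E\varepsilon a^\top=\sigma^2D_JG^{-1},\qquad\mathbb Eaa^\top=X-Z+\sigma^2G^{-1},$$
with $X,Z$ as in (7). The identity follows from $D_J^o=D_J-\Delta_J$.

In the Gaussian model, integration by parts gives $\mathbb E\alpha a^\top=K\,\mathbb ER$ and $\mathbb E\varepsilon a^\top=\sigma^2D_J\mathbb ER$. Here $R$ is symmetric by (19) below. The Gaussian covariance identity [13] states that, for Lipschitz functions $f,h$,
$$\mathrm{Cov}(f(y),h(y))=\int_0^1\mathbb E\big[\nabla f(y)^\top\Sigma\,\nabla h(y')\big]\,dt .\tag{18}$$
As $\mathbb Ea=0$, it gives $\mathbb Eaa^\top=\int_0^1\mathbb E[R\Sigma R']\,dt$. This proves the identity with $X,Z$ as in (8). ∎

## Appendix B. Proof of Proposition 3 in the Gaussian model

Fix a good $J$ and $t\in[0,1)$, and put $C_t=C(1-t)^{-1/2}$. With $w$ as in Appendix A, let $\Pi=\mathrm{Diag}(\mathbf 1_{|w_i|>\lambda})$. Almost everywhere,
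$$\frac{\partial w}{\partial y}=(I+H\Pi)^{-1},\qquad R=\Pi(I+H\Pi)^{-1}=\Pi-\Pi H\Pi+\Pi H\Pi H\Pi+O(\delta^3).\tag{19}$$
We want to replace the entries of $\Pi$ by independent variables. Each entry changes with probability of order $\delta$ under this replacement, which alone would be too large an error. Symmetry will provide a second factor $\delta$.

### 1. Threshold crossings

Write $y=W\zeta$ and $y'=W\zeta'$, with $W=(\Sigma/v)^{1/2}$. The pairs $\omega_i=(\zeta_i,\zeta_i')$ are independent Gaussian pairs, with variances $v$ and correlation $t$. Primes denote quantities computed from $\zeta'$.

For $P\in\{I,\Pi,\Pi',\Pi\Pi'\}$, let $P^0$ be the same matrix with $w,w'$ replaced by $\zeta,\zeta'$. Its $i$-th diagonal entry depends only on $\omega_i$. Put $\Xi=P-P^0$, and let $\bar\Xi$ be the diagonal matrix with entries $\bar\Xi_{ii}=\mathbb E[\Xi_{ii}\mid(\omega_l)_{l\ne i}]$.

**Lemma 2.** *For any two such matrices $\Xi,\tilde\Xi$ and any $i\ne l$,*
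$$\mathbb P(\Xi_{ii}\ne0)\le C\delta,\qquad\mathbb P(\Xi_{ii}\ne0,\ \tilde\Xi_{ll}\ne0)\le C\delta^2,\qquad\|\bar\Xi_{ii}\|_{L^2}\le C_t\delta^2 .$$

*Proof.* By (5), $W=I+(L+L^\top+\sigma^2H)/(2v)+O(\delta^2)$. So the Jacobian $(I+H\Pi)^{-1}W$ of $\zeta\mapsto w$ is $I+O(\delta)$, with diagonal entries $1+O(\delta^2)$. The function $w_i-\zeta_i$ is therefore odd, $C\delta$-Lipschitz in $\zeta$, and $C\delta^2$-Lipschitz in $\zeta_i$.

For $T=\{i\}$ or $T=\{i,l\}$, let $u_i$ be this function evaluated with $\zeta_T$ set to zero. It is independent of $\omega_T$, centered and $C\delta$-Lipschitz. Hence $\|u_i\|_{L^4}\le C\delta$. Put $g_i=\big||\zeta_i|-\lambda\big|$. If $\Pi_{ii}\ne\Pi^0_{ii}$, then
$$g_i\le|w_i-\zeta_i|\le|u_i|+C\delta\sum_{n\in T}|\zeta_n| .\tag{20}$$
Also, $\Xi_{ii}\ne0$ requires such a crossing for $\Pi$ or for $\Pi'$.

*One crossing.* Take $T=\{i\}$. Since $|\zeta_i|\le\lambda+g_i$, (20) implies $g_i\le C(|u_i|+\delta)$. The variable $\zeta_i$ has a bounded density and is independent of $u_i$, so this event has probability $O(\delta)$.

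*Two crossings.* Take $T=\{i,l\}$, and suppose that $\Pi$ crosses at $i$ and $\Pi'$ at $l$. Set
$$V=|u_i|+|u_l'|+\delta\big(1+|\zeta_i'-t\zeta_i|+|\zeta_l-t\zeta_l'|\big).$$
Adding the two instances of (20) and absorbing the terms $C\delta(g_i+g_l')$ gives $g_i+g_l'\le CV$. The variables $V,\zeta_i,\zeta_l'$ are independent, so the probability is at most $C\,\mathbb EV^2\le C\delta^2$. Two crossings in the same copy are handled by the same argument with $t=1$.

*Conditional mean.* Take $T=\{i\}$ and condition on $(\omega_l)_{l\ne i}$. We have $|w_i-\zeta_i-u_i|\le C\delta^2|\zeta_i|$. So the indicators of $|w_i|>\lambda$ and of $|\zeta_i+u_i|>\lambda$ can differ only if
$$\big||\zeta_i+u_i|-\lambda\big|\le C\delta^2(1+|u_i|).$$
For $P=\Pi\Pi'$, it follows that
$$\bar\Xi_{ii}=h(u_i,u_i')-h(0,0)+O\big(\delta^2(1+|u_i|+|u_i'|)\big),$$
where $h(u,u')=\mathbb P(|\zeta_i+u|>\lambda,\ |\zeta_i'+u'|>\lambda)$. For $P=\Pi$ or $\Pi'$, drop one of the two conditions.

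The function $h$ is even, so $\nabla h(0,0)=0$. It is a fixed combination of univariate and bivariate normal distribution functions. The standard bivariate one satisfies
$$\partial_a\Phi_t(a,b)=\varphi(a)\,\Phi\big((b-ta)/\sqrt{1-t^2}\big),$$
so the second derivatives of $h$ are bounded by $C_t$. Thus $|h(u,u')-h(0,0)|\le C_t(u^2+u'^2)$. The $L^4$ bounds on $u_i,u_i'$ conclude the proof. ∎

### 2. Decoupling

**Lemma 3.** *Let $A_1,A_2$ be deterministic matrices with zero diagonal and norm $O(\delta)$. Let $P_1,P_2,P_3\in\{I,\Pi,\Pi',\Pi\Pi'\}$, and define $\pi_n$ by $\mathbb EP_n^0=\pi_nI$. Then both*
$$\mathbb E[P_1A_1P_2]-\pi_1\pi_2A_1\qquad\text{and}\qquad\mathrm{off}\big(\mathbb E[P_1A_1P_2A_2P_3]-\pi_1\pi_2\pi_3A_1A_2\big)$$
*have $\|\cdot\|_{\rm c}\le C_t\delta^3$ and $\|\cdot\|\le C_t\delta^2$.*

*Proof.* Expand $P_n=P_n^0+\Xi_n$. In an off-diagonal entry of either product, the diagonal factors are evaluated at distinct indices. This has two consequences. The term with no $\Xi$ has exactly the expectation being subtracted. In a term with exactly one $\Xi$, conditioning replaces that factor by $\bar\Xi$. For a deterministic vector $z$, Lemma 2 gives
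$$\mathbb E\|\Xi z\|^2\le C\delta\|z\|^2,\qquad\mathbb E\|\bar\Xi z\|^2\le C_t^2\delta^4\|z\|^2 .\tag{21}$$

For the first matrix, Lemma 2 bounds entry $(i,j)$ by $C_t\delta^2|(A_1)_{ij}|$. This gives the column bound. For the spectral bound, test against two unit vectors and use (21) with Cauchy–Schwarz. Terms with one $\Xi$ are at most $C_t\delta^3$, and the term with two is at most $C\delta\cdot\sqrt\delta\cdot\sqrt\delta$.

For the second matrix, the spectral bound is immediate. Fix a column $j$ and a unit vector $z$ with $z_j=0$. Let $b$ be column $j$ of $A_2$, so that $\|b\|=O(\delta)$. A term with diagonal factors $V_1,V_2,V_3$ contributes at most
$$\|A_1\|\ \mathbb E\big[\|V_1z\|\,\|V_2b\|\,|(V_3)_{jj}|\big].$$
All diagonal entries are at most one in absolute value. If one factor is $\bar\Xi$, (21) bounds this by $C_t\delta^4$. If at least two factors are of the form $\Xi$, then Cauchy–Schwarz and (21) bound it by $C\delta^3$. ∎

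### 3. Conclusion of the proof

By (5) and (19),
$$X=\mathbb E\Pi+\mathbb E[L\Pi-\Pi H\Pi]+O(\delta^2).$$
The middle term is $O(\delta)$ and has zero diagonal. Lemma 2 with $t=0$ gives $\mathbb E\Pi=\nu I+O(\delta^2)$. This proves the claims about $X$.

Now insert (5) and (19) into the integrand of (8). Up to a diagonal matrix and an error $O(\delta^3)$, it is a fixed linear combination of the products in Lemma 3, with $A_1,A_2\in\{H,L,L^\top\}$. Since $C_t$ is integrable over $[0,1)$, Lemma 3 yields the expansion of $\mathrm{off}Z$ and both bounds on $E$.

The terms of degree one in the integrand are
$$L\Pi-v\,\Pi H\Pi-\Pi(L+L^\top+\sigma^2H)\Pi'+v\,\Pi H\Pi\Pi'+v\,\Pi\Pi'H\Pi' .$$
Let $\nu_t=\mathbb P(|\zeta_i|>\lambda,\ |\zeta_i'|>\lambda)$. The scalar case of (18), applied to $\mathrm{st}_\lambda$, gives $v\int_0^1\nu_t\,dt=q$. Therefore
$$\Lambda_1=\nu L-\nu^2(L+L^\top)+\big(2\nu q-(1+2\sigma^2)\nu^2\big)H .$$
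Its coefficients sum to $\nu\big(1+2q-(3+2\sigma^2)\nu\big)=-\nu\beta$. ∎
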